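## Research Article

Claude

*Autonomous unpublished manuscript*

# Hölder Continuity of Circular Cone Functions and Spectral Operators: The Sharp Order in Every Unitarily Invariant Norm

A scalar function acts on $\mathbb R^n$ through the spectral decomposition associated with a circular cone, and a permutation-equivariant mapping of $\mathbb R^n$ acts on real symmetric matrices through their eigenvalues. Zhou and Chen showed that the first construction preserves Hölder continuity. In this paper, we determine how far their result can be improved and extended. For circular cones, the Euclidean Hölder constant is preserved exactly. For the second construction, known as a spectral operator, we measure arguments and values in the same unitarily invariant norm. Up to absolute constants, the largest factor by which the $\alpha$-Hölder constant can grow is then $\min\{\kappa,1/(1-\alpha)\}$, where $\kappa$ is the norm of the matrix $(1/\max\{i,j\})$ with respect to the underlying gauge function. Hence, for $\alpha<1$, the factor is bounded independently of the dimension, even in the nuclear norm. Examples attaining this order are constructed for every such norm. Both bounds extend to concave moduli of continuity and to rectangular matrices.

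## 1. Introduction

For $n\ge2$ and $\theta\in(0,\pi/2)$, the circular cone with axis $e=(1,0,\dots,0)$ is
$$\mathcal L_\theta:=\{(z_1,z_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|z_2\|\le z_1\tan\theta\}.$$
Write $z_2=\|z_2\|w$ with $\|w\|=1$. Then $z=\lambda_1(z)u_z^1+\lambda_2(z)u_z^2$, where
$$\begin{aligned}\lambda_1(z)&=z_1-\|z_2\|\cot\theta,& u_z^1&=\sin\theta\,(\sin\theta,-w\cos\theta),\\ \lambda_2(z)&=z_1+\|z_2\|\tan\theta,& u_z^2&=\cos\theta\,(\cos\theta,w\sin\theta).\end{aligned}$$
Each $f:\mathbb R\to\mathbb R$ therefore gives a vector-valued function
$$f^{\mathcal L_\theta}(z):=f(\lambda_1(z))u_z^1+f(\lambda_2(z))u_z^2. \tag{1}$$

Chang, Yang, and Chen [1] proved that $f$ and $f^{\mathcal L_\theta}$ have the same Lipschitz constant. Zhou and Chen [2, Theorem 7] proved that Hölder continuity also passes from $f$ to $f^{\mathcal L_\theta}$, with a constant that is unbounded as $\theta$ tends to $0$ or $\pi/2$. They closed their paper by placing $\mathcal L_\theta$ among the matrix cones of [3], which include the epigraphs of the Frobenius, spectral, nuclear, and Ky Fan norms.

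For these cones, the role of (1) is played by spectral operators [4]. A mapping $g:\mathbb R^n\to\mathbb R^n$ is *symmetric* if it commutes with permutations of the coordinates. Its spectral operator on the space $\mathbb S^n$ of real symmetric matrices is
$$G(U\operatorname{diag}(\lambda)U^T):=U\operatorname{diag}(g(\lambda))U^T,\qquad U\text{ orthogonal}. \tag{2}$$
If $g$ applies a scalar function $h$ to each coordinate, then $G(A)$ is the matrix function $h(A)$. We ask how much of the Hölder theorem survives for (2) in the norms that define these cones. The closest earlier results are the following.

- (a) $G$ is locally Lipschitz if and only if $g$ is [5], and the Lipschitz constant is preserved in the Frobenius norm [6]. Euclidean Hölder estimates for matrix functions and second-order cone functions appear in [7, 8].
- (b) In the spectral norm, Aleksandrov and Peller [9] bounded the $\alpha$-Hölder constant of $A\mapsto h(A)$ by $C/(1-\alpha)$ times that of $h$. For the class of bounded Lipschitz functions, they obtained the upper bound $\delta\log(2/\delta)$ and the lower bound $\delta\sqrt{\log(2/\delta)}$ on the operator modulus of continuity [10].
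- (c) For Lipschitz $h$, the best constant in the Schatten $p$-norm has order $p^2/(p-1)$ [11], and a weak-type estimate holds at $p=1$ [12]. General norms are treated in [13] and, for the absolute value, in [14].
- (d) An $\alpha$-Hölder function $h$ sends perturbations in the Schatten class $S_p$ to perturbations in $S_{p/\alpha}$ when $p>1$, but this fails for $p=1$ [15]. For power functions, Hölder estimates that include $p=1$ are given in [16].

In this paper, we answer the question up to absolute constants for every unitarily invariant norm. Let $\Phi$ be a symmetric gauge function on $\mathbb R^n$, and put $\|X\|_\Phi:=\Phi(\sigma(X))$, where $\sigma(X)$ lists the singular values in decreasing order. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\mathcal G(\Phi,\omega)$ be the set of symmetric $g$ such that
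$$\Phi(g(x)-g(y))\le\omega(\Phi(x-y))\qquad\forall x,y\in\mathbb R^n.$$
The best modulus of continuity valid for all the corresponding spectral operators is
$$\Omega(\delta):=\sup\{\|G(A)-G(B)\|_\Phi\mid g\in\mathcal G(\Phi,\omega),\ \|A-B\|_\Phi\le\delta\}.$$
Define
$$M:=\Big(\frac1{\max\{i,j\}}\Big)_{i,j=1}^n,\qquad \kappa:=\max_{x\ne0}\frac{\Phi(Mx)}{\Phi(x)},\qquad \omega_\kappa(\delta):=\int_0^\kappa2^{-s}\omega(2^s\delta)\,ds. \tag{3}$$
Theorems 9 and 12 give absolute constants $c,C>0$ such that
$$c\,\omega_\kappa(\delta)\le\Omega(\delta)\le C\,\omega_\kappa(\delta)\qquad\text{for all }n,\ \Phi,\ \omega,\text{ and }\delta>0. \tag{4}$$

Thus the norm enters only through the upper limit of an integral. In particular, the Hölder constant grows by at most $C/(1-\alpha)$, with no factor depending on $\Phi$ or $n$. This includes the nuclear norm, where the estimates in (c) and (d) break down. The main new tool is Theorem 6, a log-Lipschitz inequality valid in all unitarily invariant norms. We also show that for circular cones the exact factor is $1$ (Theorem 1).

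We finish this section with notation. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|_p$ for the Schatten norms, $\|\cdot\|_{(k)}$ for the Ky Fan norms, $\circ$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $[A,U]:=AU-UA$. Scalar functions act on vectors coordinatewise. For a fixed $A\in\mathbb S^n$ and $E\subset\mathbb R$, $P_E$ is the spectral projection of $A$ on $E$. We use the following standard facts; see [17].

- (i) (Ky Fan) If $y\ge0$ and $\|X\|_{(k)}\le y_1+\dots+y_k$ for all $k$, then $\|X\|_\Phi\le\Phi(y)$.
- (ii) (Lidskii, Mirsky) Let $B'$ have the eigenvectors of $B$ and the eigenvalues of $A$, matched in decreasing order. Then $\|B-B'\|_\Phi\le\|A-B\|_\Phi$. The same holds for singular vectors and singular values.
- (iii) (Pinching) If $\{P_i\}$ and $\{Q_i\}$ are two families of mutually orthogonal projections, then $\|\sum_iP_iXQ_i\|_\Phi\le\|X\|_\Phi$ and $\sum_i\|P_iXQ_i\|_1\le\|X\|_1$.
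- (iv) With $H_n:=\sum_{j\le n}1/j$, we have $1\le\kappa\le H_n$, because $M_{11}=1$ and $M/H_n$ is doubly substochastic.

## 2. Hölder Continuity Associated with Circular Cones

This section removes the dependence on $\theta$ and $\alpha$ from [2, Theorem 7]. The proof uses the classical splitting of a uniformly continuous function into a Lipschitz part and a bounded part. We write $[\,\cdot\,]_\alpha$ for the least $\alpha$-Hölder constant.

**Theorem 1.** *Let $\omega$ be a modulus. Then $\|f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\|\le\omega(\|z-y\|)$ for all $z,y$ if and only if $|f(s)-f(t)|\le\omega(|s-t|)$ for all $s,t$. In particular, $[f^{\mathcal L_\theta}]_\alpha=[f]_\alpha$ for $0<\alpha\le1$.*

*Proof.* “$\Leftarrow$” Let $\delta=\|z-y\|>0$. By concavity, there are $a,b\ge0$ with $\omega(t)\le a+bt$ for all $t$ and $\omega(\delta)=a+b\delta$. The function $h(t):=\inf_s\{f(s)+b|t-s|\}$ is $b$-Lipschitz, and $r:=f-h$ takes values in $[0,a]$. By [1], $h^{\mathcal L_\theta}$ is $b$-Lipschitz.

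The vectors $u_z^1,u_z^2$ are orthogonal and sum to the unit vector $e$. Hence
$$\Big\|r^{\mathcal L_\theta}(z)-\frac a2e\Big\|^2=\sum_{i=1}^2\Big(r(\lambda_i(z))-\frac a2\Big)^2\|u_z^i\|^2\le\frac{a^2}4,$$
and likewise at $y$. It follows that $\|f^{\mathcal L_\theta}(z)-f^{\mathcal L_\theta}(y)\|\le b\delta+a=\omega(\delta)$.

“$\Rightarrow$” Use $f^{\mathcal L_\theta}(te)=f(t)e$. $\square$

## 3. Nuclear Norm Estimates and Log-Lipschitz Continuity

Throughout this section, $A\in\mathbb S^n$, $U\in\mathbb R^{n\times n}$, $X:=[A,U]$, and $m\ge1$ is an integer. Dyadic intervals are half-open. The first lemma is a form of the estimate of Aleksandrov and Peller [9]. We include a proof that covers every norm.

**Lemma 2.** *If $h$ is $1$-Lipschitz and $|h|\le\eta$, then*
$$\|[h(A),U]\|_\Phi\le C\big(m\|X\|_\Phi+2^{-m}\eta\|U\|_\Phi\big).$$

*Proof.* We may assume $\eta>0$. Let $I$ run over the dyadic intervals of length $\ell$, with centers $c_I$. For an integer $k$ and a family $\mathcal F$ of such intervals, put
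$$Z:=\sum_{I\in\mathcal F}P_IUP_{I+k\ell}.$$
The matrix $D:=A-\sum_Ic_IP_I$ satisfies $\|D\|_\infty\le\ell/2$ and $[A,Z]=[D,Z]-k\ell Z$. By (iii),
$$(|k|-1)\ell\|Z\|_\Phi\le\|[A,Z]\|_\Phi\le\|X\|_\Phi,\qquad\|Z\|_\Phi\le\|U\|_\Phi. \tag{5}$$
Moreover, $[h(A),Z]=D_1Z-ZD_2$, where
$$D_1:=h(A)-\sum_Ih(c_I)P_I,\qquad D_2:=h(A)-\sum_Ih(c_I)P_{I+k\ell}.$$
Their spectral norms are at most $\ell/2$ and $(|k|+1/2)\ell$, respectively. Thus
$$\|[h(A),Z]\|_\Phi\le\min\{(|k|+1)\ell,\,2\eta\}\,\|Z\|_\Phi. \tag{6}$$

Let $N_\ell:=\sum_I\sum_{|k|\le1}P_IUP_{I+k\ell}$. Then $N_\ell=U$ for large $\ell$, and $N_{2\ell}-N_\ell$ is a sum of four matrices of the form $Z$, with $k=\pm2,\pm3$. Choose a dyadic length $\ell_0\in(2^{-m-1}\eta,2^{-m}\eta]$ and telescope from $N_{\ell_0}$. By (5) and (6),
$$\|[h(A),U]\|_\Phi\le5\ell_0\|U\|_\Phi+4\|X\|_\Phi\sum_{j\ge0}\min\{3,2^{m+2-j}\}.$$
The last sum equals $3m+7$. $\square$

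For orthogonal $U$, the second term in Lemma 2 involves $\Phi(\mathbf 1)\sup|h|$, which is $n\sup|h|$ in the nuclear norm. Our aim is to replace this quantity by $\|h(A)\|_\Phi$. We need a matrix form of the weak-type Hardy–Littlewood maximal inequality. Such inequalities are known [18], and the version below has a short direct proof.

**Lemma 3.** *Let $\nu$ be a finitely supported measure on $\mathbb R$ with positive semidefinite values in $\mathbb S^n$, and let $\varepsilon>0$. There are subspaces $V_t\subset\mathbb R^n$, $t\in\mathbb R$, and a step function $d(t)\ge\operatorname{codim}V_t$ such that*
$$\int_{\mathbb R}d(t)\,dt\le\frac{2\operatorname{tr}\nu(\mathbb R)}\varepsilon,\qquad\xi^T\nu([t-r,t+r])\xi\le2\varepsilon r\|\xi\|^2\quad\forall\xi\in V_t,\ r\ge0.$$

*Proof.* Let $t_1<\dots<t_q$ be the atoms, and let $t_{q+1}=\infty$. Put $W(t)=0$ for $t<t_1$, and define successively
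$$W(t):=\big(W(t_i-)+\nu(\{t_i\})-\varepsilon(t-t_i)\mathrm{Id}\big)_+,\qquad t_i\le t<t_{i+1},$$
where $Y_+$ is the positive part of $Y$. The trace of $W$ jumps by $\operatorname{tr}\nu(\{t_i\})$ at $t_i$, otherwise decreases at the rate $\varepsilon\operatorname{rank}W(t)$, and eventually vanishes. Hence
$$\int_{\mathbb R}\operatorname{rank}W(t)\,dt=\operatorname{tr}\nu(\mathbb R)/\varepsilon.$$
Using $Y_+\succeq Y$ at each atom of $[t-r,t]$, together with $W\succeq0$, we get
$$W(t)\succeq\nu([t-r,t])-\varepsilon r\,\mathrm{Id}.$$
Running the construction from right to left gives $W'(t)\succeq\nu([t,t+r])-\varepsilon r\,\mathrm{Id}$. Take $V_t=\ker W(t)\cap\ker W'(t)$ and $d=\operatorname{rank}W+\operatorname{rank}W'$. $\square$

**Lemma 4.** *Let $\|U\|_\infty\le1$, and let $I$ run over finitely many disjoint bounded intervals of positive length. If $F_I\subset\mathbb R$ satisfies $\operatorname{dist}(I,F_I)\ge|I|/2$ for each $I$, then*
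$$\sum_I|I|\,\|P_IUP_{F_I}\|_1\le C\Big(m\|X\|_1+2^{-m}\sum_I|I|\operatorname{rank}P_I\Big).$$

*Proof.* Let $c_I$ be the center of $I$, so that $|s-c_I|\ge|I|$ on $F_I$. Let $R_I$ be the function of $A$ that equals $(s-c_I)^{-1}$ on $F_I$ and $0$ elsewhere. With $Z_I:=P_IUP_{F_I}$, we have
$$Y_I:=P_IXR_I=(A-c_I\mathrm{Id})P_IZ_IR_I-Z_I.$$
Since $\|(A-c_I\mathrm{Id})P_I\|_\infty\|R_I\|_\infty\le1/2$, it follows that
$$\|Z_I\|_1\le2\|Y_I\|_1,\qquad\|Y_I\|_\infty\le2. \tag{7}$$

By the singular value decomposition, $X=vw^T$ with $v,w\in\mathbb R^{n\times n}$ and $\|v\|_2^2=\|w\|_2^2=\|X\|_1$. Apply Lemma 3 to
$$\nu(E):=v^TP_Ev+w^TP_Ew,\qquad\operatorname{tr}\nu(\mathbb R)=2\|X\|_1.$$
Fix $t\in I$ and a unit vector $\xi\in V_t$. Then $\|P_Iv\xi\|^2\le2\varepsilon|I|$. The set $\{s\mid2^j|I|\le|s-c_I|<2^{j+1}|I|\}$ lies within distance $2^{j+2}|I|$ of $t$, so
$$\|R_Iw\xi\|^2\le\sum_{j\ge0}\frac{2^{j+3}\varepsilon|I|}{4^j|I|^2}=\frac{16\varepsilon}{|I|}.$$
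Let $Q$ be the orthogonal projection onto $V_t$, and write
$$Y_I=(P_IvQ)(R_IwQ)^T+P_Iv(\mathrm{Id}-Q)w^TR_I.$$
The first term has spectral norm at most $6\varepsilon$, and the second has rank at most $d(t)$.

Let $n_I(s)$ count the singular values of $Y_I$ exceeding $s$. We have shown that $n_I(6\varepsilon)\le d(t)$ for every $t\in I$. Integrating over the disjoint intervals and putting $s=6\varepsilon$ gives
$$\sum_I|I|\,n_I(s)\le\frac{24\|X\|_1}s\qquad\forall s>0. \tag{8}$$
Finally,
$$\|Y_I\|_1=\int_0^2n_I(s)\,ds\le2^{-m}\operatorname{rank}P_I+\int_{2^{-m}}^2n_I(s)\,ds.$$
Multiply by $|I|$, sum, and use (7) and (8). $\square$

**Lemma 5.** *If $h$ is $1$-Lipschitz and $\|U\|_\infty\le1$, then*
$$\|[h(A),U]\|_1\le C\big(m\|X\|_1+2^{-m}\|h(A)\|_1\big).$$

*Proof.* We use a Whitney decomposition adapted to the size of $h$. Call a dyadic interval $I$ admissible if $|h|\ge4|I|$ on $I$. The maximal admissible intervals partition $\{h\ne0\}$, and from now on $I$ runs over them. The parent of $I$ contains a point where $|h|<8|I|$. Therefore
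$$4|I|\le|h|\le10|I|\ \text{ on }I,\qquad\sum_I|I|\operatorname{rank}P_I\le\tfrac14\|h(A)\|_1. \tag{9}$$

The two dyadic intervals of length $|I|/2$ adjacent to $I$ are admissible. Hence $I$ has a left neighbor $I^-$ and a right neighbor $I^+$ in the partition, each of length at least $|I|/2$. By symmetry, their lengths are at most $2|I|$. Put
$$F_I:=\mathbb R\setminus(I^-\cup I\cup I^+),\qquad N:=\sum_I\ \sum_{J\in\{I^-,I,I^+\}}P_IUP_J.$$
Only finitely many $P_I$ are nonzero.

For each block $P_IUP_J$ of $N$, truncating $h$ to $[-20|I|,20|I|]$ leaves its commutator with $h(A)$ unchanged. Lemma 2 gives
$$\|[h(A),P_IUP_J]\|_1\le C\big(m\|P_IXP_J\|_1+2^{-m}|I|\operatorname{rank}P_I\big).$$
By (iii), the numbers $\|P_IXP_J\|_1$ sum to at most $3\|X\|_1$. In view of (9), $[h(A),N]$ satisfies the required bound.

Since being neighbors is a symmetric relation, the remaining terms are
$$h(A)(U-N)=\sum_Ih(A)P_IUP_{F_I},\qquad(U-N)h(A)=\Big(\sum_Ih(A)P_IU^TP_{F_I}\Big)^T.$$
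Here $\|h(A)P_I\|_\infty\le10|I|$, $\operatorname{dist}(I,F_I)\ge|I|/2$, and $[A,U^T]=-X^T$. Applying Lemma 4 to $U$ and $U^T$, and then (9), completes the proof. $\square$

**Theorem 6.** *Let $h:\mathbb R\to\mathbb R$ be $L$-Lipschitz, with $L>0$. For every $\Phi$, all $A,B\in\mathbb S^n$, and every integer $m\ge1$,*
$$\|h(A)-h(B)\|_\Phi\le C\big(mL\|A-B\|_\Phi+2^{-m}\|h(A)\|_\Phi\big). \tag{10}$$
*Consequently, for $A\ne B$,*
$$\|h(A)-h(B)\|_\Phi\le CL\|A-B\|_\Phi\log\Big(2+\frac{\|h(A)\|_\Phi}{L\|A-B\|_\Phi}\Big). \tag{11}$$

*Proof.* Assume $L=1$, and take $B'$ as in (ii). Then $\|h(B)-h(B')\|_\Phi\le\|A-B\|_\Phi$. Also, $B'=UAU^T$ with $U$ orthogonal, and $\|X\|_\Phi=\|A-B'\|_\Phi\le2\|A-B\|_\Phi$. By (i), it suffices to prove that
$$\|[h(A),U]\|_{(k)}\le C\big(m\|X\|_{(k)}+2^{-m}\|h(A)\|_{(k)}\big),\qquad1\le k\le n.$$

Fix $k$ and put $\eta=\sigma_k(h(A))$. Let $h_0$ be the truncation of $h$ to $[-\eta,\eta]$, and let $h_1=h-h_0$. Both functions are $1$-Lipschitz. Lemma 2 gives the bound for $h_0$, because $\eta\|U\|_{(k)}=k\eta\le\|h(A)\|_{(k)}$.

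Let $P$ project onto the range of $h_1(A)$. It commutes with $A$ and has rank less than $k$. The contraction $U':=\frac12(PU+(\mathrm{Id}-P)UP)$ satisfies
$$[h_1(A),U]=2[h_1(A),U'],\qquad\|[A,U']\|_1\le\|X\|_{(k)}.$$
Since $\|h_1(A)\|_1\le\|h(A)\|_{(k)}$, Lemma 5 gives the bound for $h_1$. This proves (10). For (11), take $m=\lceil\log_2(2+\|h(A)\|_\Phi/\|A-B\|_\Phi)\rceil$. $\square$

## 4. Upper Bounds for Spectral Operators

We need two more lemmas. The first is known in substance [13], and we derive it from [12].

**Lemma 7.** *If $h$ is $L$-Lipschitz and $A,B\in\mathbb S^n$, then*
$$\|h(A)-h(B)\|_{(k)}\le CL\sum_{i\le k}\big(M\sigma(A-B)\big)_i,\qquad1\le k\le n. \tag{12}$$
*In particular, $\|h(A)-h(B)\|_\Phi\le C\kappa L\|A-B\|_\Phi$.*

*Proof.* Let $L=1$, $A=P\operatorname{diag}(\lambda)P^T$, and $B=Q\operatorname{diag}(\mu)Q^T$, with $P,Q$ orthogonal. Let $T$ multiply the $(i,j)$ entry of a matrix by $(h(\lambda_i)-h(\mu_j))/(\lambda_i-\mu_j)$, or by $0$ if $\lambda_i=\mu_j$. Then
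$$P^T(h(A)-h(B))Q=T(P^T(A-B)Q),$$
and $T$ is a self-adjoint contraction for the Frobenius norm. The weak-type estimate [12, Theorem 1.2], applied to $\operatorname{diag}(\lambda)\oplus\operatorname{diag}(\mu)$, states that $\sigma_j(TV)\le C\|V\|_1/j$ for all $V$ and $j$.

If $V,V'$ are partial isometries of ranks $r\le k$, respectively, it follows that
$$|\langle TV,V'\rangle|\le\sqrt r\,\|TV\|_2+Cr\sum_{r<j\le k}\frac1j\le C\sum_{i\le k}\sum_{j\le r}M_{ij}.$$
Since $T$ and $M$ are self-adjoint, the final bound also holds for $r>k$. Write $P^T(A-B)Q=\sum_r(\sigma_r-\sigma_{r+1})V_r$, where $\sigma=\sigma(A-B)$, $\sigma_{n+1}=0$, and $V_r$ is a partial isometry of rank $r$. Summing over $r$ and maximizing over $V'$ gives (12). The last assertion follows from (i). $\square$

The next lemma approximates a general spectral operator by a Lipschitz matrix function on the matrices with one given spectrum. Its last step is the familiar Lipschitz truncation; compare [19].

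**Lemma 8.** *Let $g\in\mathcal G(\Phi,\omega)$, $\lambda\in\mathbb R^n$, and $t>0$. There is a $(2\omega(t)/t)$-Lipschitz function $h:\mathbb R\to\mathbb R$ with $\Phi(g(\lambda)-h(\lambda))\le2\omega(t)$.*

*Proof.* Put $\gamma=g(\lambda)$ and $L=2\omega(t)/t$. Call a pair $\{i,j\}$ steep if $|\gamma_i-\gamma_j|>L|\lambda_i-\lambda_j|$. Among the steep pairs disjoint from those already selected, select one with the largest $|\gamma_i-\gamma_j|$, and repeat until none remains.

Let $\pi$ be the product of the selected transpositions, and put $u_i=|\gamma_i-\gamma_{\pi(i)}|$. Then $L|\lambda_i-\lambda_{\pi(i)}|\le u_i$. The symmetry of $g$ and the inequality $\omega(s)\le\omega(t)(1+s/t)$ yield
$$\Phi(u)\le\omega(\Phi(u)/L)\le\omega(t)+\tfrac12\Phi(u). \tag{13}$$
Hence $\Phi(u)\le2\omega(t)$.

Every steep pair $\{i,j\}$ meets a selected pair, and it was still eligible when the first such pair was selected. Thus $|\gamma_i-\gamma_j|\le\max\{u_i,u_j\}$ for steep pairs. For all pairs, therefore,
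$$|\gamma_i-\gamma_j|\le L|\lambda_i-\lambda_j|+u_i+u_j.$$
It follows that the $L$-Lipschitz function $h(s):=\min_j\{\gamma_j+u_j+L|s-\lambda_j|\}$ satisfies $|h(\lambda_i)-\gamma_i|\le u_i$ for all $i$. $\square$

For a fixed $\delta>0$, let $\varphi(s):=2^{-s}\omega(2^s\delta)$ be the integrand in (3). It is positive, continuous, and nonincreasing. Since $\kappa\ge1$, we have $\omega(\delta)\le2\omega_\kappa(\delta)$.

**Theorem 9.** *If $g\in\mathcal G(\Phi,\omega)$ and $A,B\in\mathbb S^n$ satisfy $\|A-B\|_\Phi\le\delta$, then*
$$\|G(A)-G(B)\|_\Phi\le C\omega_\kappa(\delta).$$

*Proof.* Let $\lambda$ be the vector of eigenvalues of $A$, and take $B'$ as in (ii). Then
$$\|G(B)-G(B')\|_\Phi\le\omega(\delta),\qquad\|A-B'\|_\Phi\le2\delta.$$
It remains to compare $A$ and $B'$, which have the same eigenvalues.

Set $s_0=0$ and $s_j=\max\{s\in[0,\kappa]\mid\varphi(s)\ge2^{-j}\omega(\delta)\}$ for $j\ge1$. Stop at the first index $q$ with $s_q=\kappa$. Then
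$$\varphi(s_j)=2^{-j}\omega(\delta)\quad(j<q),\qquad2^{-q}\omega(\delta)\le\varphi(s_q)\le2^{1-q}\omega(\delta). \tag{14}$$
Let $h_j$ be given by Lemma 8 with $t=2^{s_j}\delta$, and put $d_j=h_{j-1}-h_j$. We estimate the terms of the decomposition
$$g(\lambda)=\big(g(\lambda)-h_0(\lambda)\big)+\sum_{j=1}^qd_j(\lambda)+h_q(\lambda).$$

The first term contributes at most $4\omega(\delta)$ to $\|G(A)-G(B')\|_\Phi$. By Lemma 7, the last contributes at most $C\kappa\varphi(\kappa)\le C\omega_\kappa(\delta)$.

The function $d_j$ is $(6\varphi(s_j)/\delta)$-Lipschitz, and $\|d_j(A)\|_\Phi\le4\cdot2^{s_j}\varphi(s_j)$. Taking $m=\lceil s_j\rceil$ in (10), we get
$$\|d_j(A)-d_j(B')\|_\Phi\le C(1+s_j)\varphi(s_j).$$
By (14), $\sum_{j=1}^q\varphi(s_j)\le2\omega(\delta)$ and $\sum_{j:\,s_j>s}\varphi(s_j)\le4\varphi(s)$. Hence
$$\sum_{j=1}^qs_j\varphi(s_j)=\int_0^\kappa\sum_{j:\,s_j>s}\varphi(s_j)\,ds\le4\omega_\kappa(\delta).$$
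Adding the contributions proves the theorem. $\square$

## 5. Lower Bounds and the Optimal Hölder Constant

This section shows that Theorem 9 has the right order for each individual norm. For $x\in\mathbb R^d$, let $x^{[N]}$ repeat each entry of $x$ exactly $N$ times. Vectors and matrices of smaller size are padded with zeros when $\Phi$ is applied. We begin with a quantitative version of Boyd's dilation argument [20].

**Lemma 10.** *Let $m\ge1$ be an integer with $3m<\kappa$, and let $N=2^m$. There are $d\ge1$ with $Nd\le n$ and a vector $x\in\mathbb R^d$ with positive entries such that*
$$\Phi(x^{[N]})\le4\Phi(x)\qquad\text{or}\qquad\Phi(x^{[N]})\ge\tfrac N4\Phi(x). \tag{15}$$

*Proof.* By (iv), $3m<1+\log_2n$, so $d:=\lfloor n/N\rfloor\ge1$. Suppose that the conclusion fails. Discarding zero entries, we then have
$$4\Phi(y)\le\Phi(y^{[N]})\le\tfrac N4\Phi(y)\qquad\forall y\in\mathbb R^d_+. \tag{16}$$
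For a nonincreasing $x\in\mathbb R^n_+$, extended by $x_j=0$ for $j>n$, define
$$(Dx)_i:=\tfrac12x_{\lceil i/2\rceil},\qquad(Ex)_i:=x_{Ni},\qquad1\le i\le n.$$
Both vectors are nonincreasing, and $\Phi(Dx)\le\Phi(x)$.

For $y=(x_N,x_{2N},\dots,x_{dN})$, we have $y^{[N]}\le x$, so (16) gives $\Phi(Ex)\le\Phi(x)/4$. For $y=(x_1,\dots,x_d)$, the vector $ND^mx$ consists of $y^{[N]}$ followed by fewer than $N$ entries not exceeding $x_1$. Hence (16) gives $\Phi(D^mx)\le2\Phi(y^{[N]})/N\le\Phi(x)/2$.

Splitting the integral at the points $2^{-r}$ and the sum at the points $N^ri$, we obtain
$$(Mx)_i=\int_0^1x_{\lceil iu\rceil}\,du+\sum_{j>i}\frac{x_j}j\le\sum_{r\ge1}(D^rx)_i+\ln N\sum_{r\ge0}(E^rx)_i.$$
Therefore $\Phi(Mx)\le(2m+\frac43m\ln2)\Phi(x)\le3m\Phi(x)$. The rows of $M$ are positive and nonincreasing, so rearrangement extends this bound to all $x$. This contradicts $\kappa>3m$. $\square$

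Next we construct the basic block. Index the coordinates of $\mathbb R^N$ by $p\in\{0,1\}^m$. For $1\le r\le m$, set
$$\lambda_p:=\sum_{j=1}^mp_j8^j,\qquad f_r(\lambda_p):=\sum_{j=1}^r(-1)^jp_j8^j.$$
For $p\ne q$, let $j(p,q)$ be the largest index at which $p$ and $q$ differ. Define symmetric matrices with zero diagonal by
$$\Gamma^r_{pq}:=\frac{f_r(\lambda_p)-f_r(\lambda_q)}{\lambda_p-\lambda_q},\qquad W_{pq}:=(-1)^{j(p,q)}\,2^{1-j(p,q)}.$$

**Lemma 11.** *We have $|\Gamma^r_{pq}|\le4/3$, $\langle\Gamma^r,W\rangle\ge Nr/2$, and $\|W\|_\infty\le2$.*

*Proof.* Let $j=j(p,q)$. Since $\sum_{i=1}^{j-1}8^i<8^j/7$,
$$\tfrac67\,8^j\le|\lambda_p-\lambda_q|\le\tfrac87\,8^j. \tag{17}$$
Estimating the numerator in the same way gives $3/4\le(-1)^j\Gamma^r_{pq}\le4/3$ for $j\le r$, and $|\Gamma^r_{pq}|\le\frac43\,8^{r-j}$ for $j>r$. Each row has exactly $2^{j-1}$ entries with $j(p,q)=j$. Hence
$$\frac1N\langle\Gamma^r,W\rangle\ge\frac{3r}4-\frac4{21}\ge\frac r2.$$

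Write $W=\sum_j(-1)^jT_j$, where $T_j$ flips the $j$th coordinate and averages over the preceding coordinates. The vectors $\chi_E(p)=(-1)^{\sum_{i\in E}p_i}$, $E\subset\{1,\dots,m\}$, form an orthogonal basis. With $\min\emptyset=\infty$, the operator $T_j$ multiplies $\chi_E$ by $1$, $-1$, or $0$ according as $j<\min E$, $j=\min E$, or $j>\min E$. Each eigenvalue of $W$ is thus a partial sum of $\sum_j(-1)^j$ plus at most one term $\pm1$. $\square$

**Theorem 12.** *For every $n$, $\Phi$, modulus $\omega$, and $\delta>0$, there are $g\in\mathcal G(\Phi,\omega)$ and positive semidefinite $A,B\in\mathbb S^n$ such that*
$$\|A-B\|_\Phi\le\delta,\qquad\|G(A)-G(B)\|_\Phi\ge c\,\omega_\kappa(\delta).$$
*The mapping $g$ can be chosen to commute with all signed permutations.*

*Proof.* The radial retraction $\rho_t(v):=v/\max\{1,\Phi(v)/t\}$ commutes with signed permutations. As in every normed space,
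$$\Phi(\rho_t(v)-\rho_t(v'))\le2\min\{\Phi(v-v'),t\}. \tag{18}$$
If $\kappa\le3$, take $g=\frac{\omega(\delta)}{2\delta}\rho_\delta$, $B=0$, and any $A\succeq0$ with $\|A\|_\Phi=\delta$. Then $\|G(A)-G(B)\|_\Phi=\omega(\delta)/2\ge\omega_\kappa(\delta)/6$.

Now let $\kappa>3$ and $m=\lceil\kappa/3\rceil-1$, so that $3m<\kappa\le6m$. Take $N$ and $x$ from Lemma 10, with $x$ scaled so that $\Phi(x^{[N]})=\delta/8$.

*Step 1: the weights.* Let $t_0=0$ and $t_r=8^r\delta$ for $1\le r\le m$. Put
$$b_r:=\frac{\omega(t_r)-\omega(t_{r-1})}{t_r-t_{r-1}},\qquad b_{m+1}:=0,\qquad a_r:=b_r-b_{r+1}\ge0.$$
The function $\sum_ra_r\min\{t,t_r\}$ interpolates $\omega$ linearly at the nodes $t_r$ and is constant after $t_m$. Thus
$$\sum_{r=1}^ma_r\min\{t,t_r\}\le\omega(t)\qquad\forall t\ge0. \tag{19}$$
Let $\beta:=\sum_rra_r=\sum_rb_r$. From $b_r\ge(\omega(t_r)-\omega(t_{r-1}))/t_r$, we get $\delta\beta\ge\frac78\sum_{r=1}^m\varphi(3r)$. Since $\varphi$ is nonincreasing and $\varphi\le8\varphi(3r)$ on $[3r-3,3r]$,
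$$\omega_\kappa(\delta)\le2\int_0^{3m}\varphi(s)\,ds\le48\sum_{r=1}^m\varphi(3r)\le55\,\delta\beta. \tag{20}$$
By Lemma 11, the matrix $\Gamma:=\sum_ra_r\Gamma^r$ satisfies $\langle\Gamma,W\rangle\ge N\beta/2$.

*Step 2: the direction of perturbation.* On $\mathbb R^{N\times N}$, consider the unitarily invariant norm $\|Y\|_x:=\|\operatorname{diag}(x)\otimes Y\|_\Phi$. It equals $\Phi(x)$ on rank-one projections and $\delta/8$ on the identity. Hence
$$\Phi(x)\|Y\|_\infty\le\|Y\|_x\le\frac\delta8\|Y\|_\infty,\qquad\frac\delta{8N}\|Y\|_1\le\|Y\|_x\le\Phi(x)\|Y\|_1.$$
We choose a matrix $X_0$ according to the two alternatives in (15).

*Case 1.* $\Phi(x)\ge\delta/32$. Take $X_0=W$. Then $\|X_0\|_\infty\le2$ and $\|\Gamma\circ X_0\|_\infty\ge\mathbf 1^T(\Gamma\circ W)\mathbf 1/N\ge\beta/2$.

*Case 2.* $\Phi(x)\le\delta/(2N)$. Take $X_0=\mathbf 1\mathbf 1^T-\mathrm{Id}$. Then $\|X_0\|_1\le2N$ and $\|\Gamma\circ X_0\|_1=\|\Gamma\|_1\ge\langle\Gamma,W\rangle/2\ge N\beta/4$.

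In both cases, $X_0$ is symmetric, has zero diagonal and entries in $[-1,1]$, and satisfies
$$\|X_0\|_x\le\delta,\qquad\|\Gamma\circ X_0\|_x\ge\delta\beta/64. \tag{21}$$
Let $R_0$ be the skew-symmetric matrix with off-diagonal entries $(X_0)_{pq}/(\lambda_p-\lambda_q)$. By (17), its absolute row sums are at most $\frac76\sum_{j\ge1}2^{j-1}8^{-j}<1/2$. Thus $\|R_0\|_\infty\le1/2$.

*Step 3: the mapping.* Let $\Lambda=\operatorname{diag}(\lambda_p)$. For $\tau>0$, define the $n\times n$ matrices
$$A:=\Big(\bigoplus_{i=1}^d(x_i\Lambda+i\tau\,\mathrm{Id})\Big)\oplus0,\qquad R:=\Big(\bigoplus_{i=1}^dR_0\Big)\oplus0.$$
Set $h_r(0)=0$ and $h_r(x_i\lambda_p+i\tau)=x_if_r(\lambda_p)$. By Lemma 11, these values are $2$-Lipschitz once $\tau$ is large enough. Extend each $h_r$ to an odd $2$-Lipschitz function on $\mathbb R$, and define
$$g(y):=\frac14\sum_{r=1}^ma_r\,\rho_{t_r}(h_r(y)),\qquad y\in\mathbb R^n.$$
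This mapping commutes with signed permutations. By (18) and (19), it belongs to $\mathcal G(\Phi,\omega)$.

Since $\|h_r(A)\|_\Phi=\|f_r(\Lambda)\|_x\le\frac\delta8\cdot\frac87\,8^r\le t_r$, the retractions have no effect at $A$. Hence $G(A)=\frac14\sum_ra_rh_r(A)$, and (21) gives
$$\|[R,A]\|_\Phi=\|X_0\|_x\le\delta,\qquad\|[R,G(A)]\|_\Phi=\tfrac14\|\Gamma\circ X_0\|_x\ge\frac{\delta\beta}{256}.$$

*Step 4: the second matrix.* The matrices $Q_t:=\exp(tR)$ are orthogonal. Put $B=Q_1AQ_1^T$ and $Y=[R,G(A)]$. Then
$$B-A=\int_0^1Q_t[R,A]Q_t^T\,dt,\qquad G(B)-G(A)=\int_0^1Q_tYQ_t^T\,dt.$$
The first identity gives $\|A-B\|_\Phi\le\delta$. Since $\|Q_tYQ_t^T-Y\|_\Phi\le2t\|R\|_\infty\|Y\|_\Phi\le t\|Y\|_\Phi$, the second gives
$$\|G(B)-G(A)\|_\Phi\ge\tfrac12\|Y\|_\Phi\ge\delta\beta/512.$$
The result follows from (20). $\square$

Theorems 9 and 12 prove (4). In the next statement, Hölder constants are computed with $\Phi$ for $g$ and with $\|\cdot\|_\Phi$ for $G$.

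**Corollary 13.** *Let $0<\alpha\le1$, and let $K(\Phi,\alpha)$ be the least constant such that $[G]_\alpha\le K(\Phi,\alpha)[g]_\alpha$ for every symmetric $\alpha$-Hölder mapping $g$. Then, with $1/0=\infty$,*
$$K(\Phi,\alpha)\asymp\min\Big\{\kappa,\frac1{1-\alpha}\Big\}.$$

*Proof.* For $\omega(t)=t^\alpha$, we have $\omega_\kappa(\delta)=\delta^\alpha\int_0^\kappa2^{-(1-\alpha)s}\,ds$. The integral lies between $1/2$ and $1/\ln2$ times the displayed minimum. Now apply (4). $\square$

## 6. Final Remarks

We first evaluate Corollary 13 for the unitarily invariant norms listed at the end of [2], and for the Schatten norms.

*Example 14.* Let $n\ge2$.

(a) For every Ky Fan $k$-norm, including the spectral and nuclear norms,
$$K(\Phi,\alpha)\asymp\min\Big\{\log n,\frac1{1-\alpha}\Big\},$$
uniformly in $k$. Indeed, testing $M$ on $(1,0,\dots,0)$ and on $\mathbf 1$ gives $\kappa\ge\max\{H_k,1+H_n-H_k\}\ge H_n/2$, while $\kappa\le H_n$ by (iv).

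(b) For the Schatten $p$-norm with $1<p<\infty$,
$$K(\Phi,\alpha)\asymp\min\Big\{\log n,\frac{p^2}{p-1},\frac1{1-\alpha}\Big\}.$$
Hardy's inequality and its dual give $\kappa\le p^2/(p-1)$. For $p\ge2$, testing $M$ on the indicator of the first $N=\min\{n,\lfloor2^p\rfloor\}$ coordinates gives $\kappa\ge H_N/2$. The case $p<2$ follows by duality, because $M$ is symmetric.

The matrix cones of [3] also involve rectangular matrices. Let $n\le n'$, and let $g:\mathbb R^n\to\mathbb R^n$ commute with signed permutations. Its spectral operator on $\mathbb R^{n\times n'}$ is defined through the singular value decomposition [4]:
$$G\big(U[\operatorname{diag}(\sigma)\ \ 0]V^T\big):=U[\operatorname{diag}(g(\sigma))\ \ 0]V^T.$$

**Proposition 15.** *Estimate (4) holds for these operators, with absolute constants.*

*Proof.* For the lower bound, append zero columns to the matrices of Theorem 12.

For the upper bound, put $\widehat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. If $h$ is odd and $h(X)$ denotes the operator it generates, then $\widehat{h(X)}=h(\widehat X)$. The singular values of $\widehat X$ are those of $X$, each taken twice, followed by zeros. Apply (10) and (12) to these symmetric matrices in the Ky Fan $2k$-norm. Using $M_{ij}\le M_{\lceil i/2\rceil,\lceil j/2\rceil}$ and (i), we obtain Theorem 6 and Lemma 7 for rectangular matrices and odd $h$.

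It remains to make the function in Lemma 8 odd when $\lambda\ge0$. In the notation of that proof, let $v_i=|\gamma_i|$ if $|\gamma_i|>L\lambda_i$, and let $v_i=0$ otherwise. Changing the signs of the coordinates where $v_i\ne0$ gives $\Phi(2v)\le\omega(\Phi(2v)/L)$. As in (13), this implies $\Phi(v)\le\omega(t)$.

Truncate $h(s)$ to $[-Ls,Ls]$ for $s\ge0$, and extend it as an odd function. The result is $L$-Lipschitz, and its value at $\lambda_i$ differs from $\gamma_i$ by at most $u_i+v_i$. Thus Lemma 8 holds with an odd $h$ and error $3\omega(t)$. The proof of Theorem 9 now applies with singular values in place of eigenvalues. $\square$

We have determined the exact constant only for circular cones; the absolute constants in (4) have not been optimized. Our results also require the same norm on arguments and values, an assumption used in (13). The failure of the estimate from $S_1$ to $S_{1/\alpha}$ in [15] indicates that pairs of different norms need a different answer.
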